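\documentclass[10pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hP}{{\hat\Psi}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}{Remark}

\title{Sharp Sampling Thresholds for Testing Linear Operator Constraints with Incomplete Functional Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear operator constraints in function-on-scalar regression are tested from $n$ response curves, each recorded with noise at finitely many points of a random subset of the domain. Park, Han and Simpson recover the $L^2$ statistic for continuously observed responses up to $o_P(1)$ when the curves are smooth and carry at least $n^\kappa$ points each, with $\kappa>5/3$. We determine the exact requirement in terms of the harmonic mean $m_n$ of the numbers of points per curve. Under the null hypothesis and root-$n$ alternatives, a pooled statistic achieves the recovery whenever $m_n\to\infty$, however slowly, without any smoothness assumption. Under alternatives at distance $n^{-\tau/2}$, $0\le\tau\le1$, and Brownian-type regularity, the same statistic achieves it whenever $m_n/n^{1-\tau}\to\infty$, with error $O_P\{(n^{1-\tau}/m_n)^{1/2}\}$. In every nondegenerate Gaussian model, no statistic improves on the threshold or the rate, even if the distribution of the data is known. We also treat operators with infinite-dimensional kernels and construct consistent critical values.
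\end{abstract}

\section{Introduction}

We determine how many measurements per curve are needed for a test of shape constraints to behave as if the functional responses had been recorded continuously and without noise. The response $Y_i$ of subject $i=1,\dots,n$ is accessible only on a random set $\mathscr I_i\subset[0,1]$. Measurements are scheduled at $N_i$ random times, and those falling in $\mathscr I_i$ are recorded with additive error. This is the composite sampling scheme of Park, Han and Simpson \cite{phs}, which builds on the partial observation model of Kraus \cite{kraus}.

The complete responses follow the regression model
\begin{equation}\label{model}
Y_i(t)=X_i^\top\beta(t)+Z_i^\top\alpha(t)+\epsilon_i(t)\qquad(t\in[0,1]),
\end{equation}
with covariates $X_i\in\R^p$, $Z_i\in\R^q$ and square-integrable coefficients, of which $\alpha$ is a nuisance parameter. For a linear operator $\mathcal C$ whose kernel $\cN$ is closed in $L^2([0,1];\R^p)$, we test $H_0:\mathcal C\beta=0$. The case analyzed in \cite{phs} is
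\begin{equation}\label{span}
\cN=\big\{\beta:\ \beta_j\in\mathrm{span}\{v_1,\dots,v_r\},\ j=1,\dots,p\big\},
\end{equation}
where $v_1,\dots,v_r$ are given orthonormal functions. As in that paper, the true coefficient is
\begin{equation}\label{local}
\beta=\beta_0+n^{-\tau/2}\Delta,\qquad\beta_0\in\cN .
\end{equation}
The alternatives have $\Delta\notin\cN$ and $\tau\in[0,1]$. We represent $H_0$ by $\Delta=0$ and $\tau=1$.

Park, Han and Simpson derive the limit law of an $L^2$-distance statistic $T_n$ that uses the continuous segments. Their Theorems 2.4 and 2.5 transfer this law to discrete data by showing that kernel smoothing of each curve changes $T_n$ by $o_P(1)$. These theorems require curves with bounded derivatives, a smooth design density, and $N_i\ge n^\kappa$ for some $\kappa>5/3$.

Polynomial conditions on $N_i$ are common in this subject. Zhang and Chen \cite{zc} use one to justify smoothing the curves before inference. For estimating a mean of smoothness $s$, the root-$n$ rate requires about $n^{1/(2s)}$ points per curve \cite{cy,zw}. Tests that cover sparse designs include \cite{wzcl,ps}, and \cite{hpk} treats inequality constraints on subintervals. The closest recent work is by Mostafaiy and Dawood \cite{md}. For a fully specified mean function and a smooth design density, they calibrate a penalized score test from sparse to dense sampling. They show that its minimax separation rate over Sobolev alternatives becomes $n^{-1/2}$ at $n^{1/(4s)}$ points per curve. That is a worst-case detection threshold. It does not say when $T_n$, its decisions and its local power function can be recovered, and we know of no earlier sharp answer to this question.

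Our contributions are the following. Write
\[
m_n=\Big(\frac1n\sum_{i=1}^n\frac1{N_i}\Big)^{-1},\qquad a_n=n^{(1-\tau)/2}.
\]
\begin{enumerate}
\item[(i)] We construct a statistic with $\tilde T_n-T_n=o_P(1)$ under $H_0$ and root-$n$ alternatives as soon as $m_n\to\infty$. The curves, coefficients and basis functions need only be square integrable. The design density and the sets $\mathscr I_i$ may be irregular and unknown.
\item[(ii)] Under H\"older conditions of order $1/2$, the error is $O_P(a_n/\sqrt{m_n})$ whenever this quantity tends to zero. The statistic does not use $\tau$.
\item[(iii)] No statistic has an error of smaller order. The critical exponent is therefore $1-\tau$ in place of $5/3$. It is $0$ under the null hypothesis and $1$ under fixed alternatives. If the $N_i$ are bounded, no test even has the local power function of $T_n$.
\item[(iv)] Under mild regularity, $m_n\to\infty$ also suffices for every closed kernel $\cN$, of finite or infinite dimension.
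\end{enumerate}
Several devices are borrowed. Passing the null model through the same smoother as the data is due to H\"ardle and Mammen \cite{hm}, and centering at the null function plays a similar role in \cite{md}. Equal weighting of subjects and the harmonic mean appear in \cite{cy,zw}, and subject-level Gaussian multipliers are used in \cite{md}, among others.

Section \ref{sec:main} presents the procedure and the results, and Section \ref{sec:disc} discusses their scope. The implementation and all proofs are in the Appendix.

\section{Main results}\label{sec:main}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L^2$ norm, and $\|\cdot\|_\infty$ for the essential supremum. For a positive definite $p\times p$ matrix $A$, let $\langle f,h\rangle_A=\int_0^1f^\top Ah$. The associated norm is $\|\cdot\|_A$, and the distance to a subspace is $d_A$. Let $\cP_A$ be the orthogonal projection onto the orthogonal complement of $\cN$ in this inner product. For a symmetric matrix $M$, put $M^-=M^{-1}$ if $M\succeq n^{-1}I$, and $M^-=0$ otherwise.

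\subsection{Partially sampled functional responses}\label{sec:partial}

We begin with the benchmark. Let $U_i=(X_i^\top,Z_i^\top)^\top$, $\theta=(\beta^\top,\alpha^\top)^\top$ and $J=(I_p,0)$, so that $\beta=J\theta$. Let $\delta_i$ be the indicator function of $\mathscr I_i$.
\begin{itemize}
\item[C1:] The triples $(U_i,\epsilon_i,\delta_i)$ are i.i.d., with three independent components and a law that does not depend on $n$. The processes are jointly measurable, $\E|U_1|^4<\infty$, and $\Sigma=\E U_1U_1^\top$ is invertible. The process $\epsilon_1$ is centered, and its covariance function satisfies $\int_0^1\gamma(t,t)\,dt<\infty$.
\item[C2:] The function $b(t)=\E\delta_1(t)$ has a positive infimum.
\end{itemize}
The pointwise least-squares estimator and the benchmark statistic are
\begin{equation}\label{oracle}
\begin{gathered}
S(t)=\frac1n\sum_{i}\delta_i(t)U_iU_i^\top,\qquad
\hat\theta(t)=S(t)^-\frac1n\sum_{i}\delta_i(t)U_iY_i(t),\\
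\hat\beta=J\hat\theta,\qquad T_n=n\,d^2_\hP(\hat\beta,\cN).
\end{gathered}
\end{equation}
Here $\hP=(J\hat\Sigma^{-1}J^\top)^{-1}$ with $\hat\Sigma=n^{-1}\sum_iU_iU_i^\top$, and $\hP=I$ if $\hat\Sigma$ is singular. Thus $n\hP$ is the Gram matrix of the residuals of $X$ on $Z$, and $\hP\to\Psi=(J\Sigma^{-1}J^\top)^{-1}$ almost surely.

Put $\psi_i=J\Sigma^{-1}U_i\delta_i\epsilon_i/b$. Let $G$ be the centered Gaussian element of $L^2$ with the same covariance function as $\psi_1$, namely
\[
\Psi^{-1}\,\gamma(s,t)\,\E\{\delta_1(s)\delta_1(t)\}\big/\{b(s)b(t)\}.
\]
The next statement is a version of Theorems 2.1 and 2.2 of \cite{phs}. We prove it in the form needed later.

\begin{thm}\label{thm:oracle}
Under C1--C2, $\sqrt n(\hat\beta-\beta)=n^{-1/2}\sum_i\psi_i+o_P(1)\stackrel d\to G$ in $L^2$. If $\tau=1$, then
\[
T_n\stackrel d\to T_\Delta:=d_\Psi^2(\Delta+G,\cN).
\]
If $\tau<1$, then $T_n/a_n^2\to d^2_\Psi(\Delta,\cN)>0$ in probability.
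\end{thm}

\begin{rmk}
Wherever $S(t)\succeq n^{-1}I$, the estimator \eqref{oracle} minimizes the least-squares criterion of \cite{phs}. The closed formula given there residualizes $X$ on $Z$ once, using all subjects. It agrees with this minimizer if $q=0$ or $\delta_i\equiv1$. Otherwise those residuals need not be orthogonal to $Z$ among the subjects observed at $t$, so we use the exact minimizer.
\end{rmk}

\subsection{Partial filtering combined with noisy discrete sampling}\label{sec:comp}

The data now consist of $U_i$, $N_i$ and those pairs $(t_{ij},Y^*_{ij})$ for which $\delta_i(t_{ij})=1$, where
\[
Y_{ij}^*=Y_i(t_{ij})+\varepsilon_{ij}\qquad(j=1,\dots,N_i).
\]
Discrete sampling without missing segments is the case $\delta_i\equiv1$.
\begin{itemize}
\item[C3:] The $t_{ij}$ are i.i.d.\ with a density $\lambda$ bounded away from zero and infinity. The $\varepsilon_{ij}$ are i.i.d.\ with mean zero and variance $\sigma^2<\infty$. The two arrays are independent of each other and of the variables in C1.
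\item[C4:] The $N_i\ge1$ are nonrandom, may depend on $n$, and satisfy $\log m_n=o(n)$.
\end{itemize}
The last requirement can be enforced by keeping only the first $n^2$ scheduled times of each subject. This changes $1/m_n$ by at most $n^{-2}$ and affects none of the thresholds below. Random $N_i$ that are independent of everything else are handled by conditioning. In particular, if they are i.i.d.\ copies of $N$, then $\E(1/m_n)=\E(1/N)$, so $m_n\to\infty$ in probability exactly when $N\to\infty$ in probability.

\subsubsection{The test statistic}

Divide $[0,1]$ into $K$ intervals of equal length, and let $B(t)$ be the one containing $t$. For values $y=(y_j)_{j\le N_i}$, define
\[
(A_iy)(t)=\frac K{N_i}\sum_{j=1}^{N_i}\delta_i(t_{ij})\,\one\{t_{ij}\in B(t)\}\,y_j .
\]
For a function $f$, the notation $A_if$ refers to the values $y_j=f(t_{ij})$. With $w_i=A_i1$, the pooled least-squares fit on each interval is
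\[
\tilde S=\frac1n\sum_iw_iU_iU_i^\top,\qquad
\tilde\theta=\tilde S^-\frac1n\sum_iU_i\,A_iY_i^*,\qquad\tilde\beta=J\tilde\theta .
\]
Let $\cN$ be given by \eqref{span}. We apply the same fit to each $u\in\cN$ and measure the distance to the resulting space:
\begin{equation}\label{stat}
\Lambda u=J\tilde S^-\frac1n\sum_iU_i\,A_i(X_i^\top u),\qquad
\tilde T_n(K)=n\min_{u\in\cN}\|\tilde\beta-\Lambda u\|^2_\hP .
\end{equation}
Finally, let $\lfloor x\rfloor_2$ be the largest power of two not exceeding $x$, and set
\[
K_0=\lfloor\sqrt{m_n}\rfloor_2,\qquad
\hat K=\Big\lfloor\min\Big\{m_n,\sqrt{m_n\{1+\tilde T_n(K_0)\}}\Big\}\Big\rfloor_2,\qquad
\tilde T_n=\tilde T_n(\hat K).
\]

When $m_n$ grows slowly, the bias of $\tilde\beta$ can be far larger than $n^{-1/2}$. The test is unaffected for two reasons. First, \eqref{stat} is exactly invariant under changes of $\beta_0$. Second, the approximation error of $\alpha$ enters $\tilde\beta$ only through a centered average over subjects, so it needs only to tend to zero.

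\subsubsection{Asymptotic equivalence}

The following conditions are not needed for part (i) of the theorem.
\begin{itemize}
\item[C5:] $\E\|\epsilon_1\|_\infty^2<\infty$, and $\alpha$, $\beta_0$ and $\Delta$ are bounded.
\item[C6:] The functions $\alpha,\Delta,\lambda,v_1,\dots,v_r$ are H\"older continuous of order $1/2$, and
\[
\E|\epsilon_1(s)-\epsilon_1(t)|^2+P\{\delta_1(s)\ne\delta_1(t)\}\le C|s-t|.
\]
\end{itemize}
They allow Brownian errors, and missing intervals whose endpoints have bounded densities.

\begin{thm}\label{thm:main}
Let $\cN$ be given by \eqref{span}, and assume C1--C4.
\begin{enumerate}
\item[(i)] If $m_n\to\infty$, then $\tilde T_n-T_n=o_P(a_n^2)$. In particular, under $H_0$ and under the alternatives with $\tau=1$,
\[
\tilde T_n-T_n=o_P(1)\qquad\text{and}\qquad\tilde T_n\stackrel d\to T_\Delta .
\]
\item[(ii)] If C5--C6 also hold, then for every $\tau\in[0,1]$ such that $m_n/n^{1-\tau}\to\infty$,
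\[
\tilde T_n-T_n=O_P\Big(\sqrt{n^{1-\tau}/m_n}\Big).
\]
\end{enumerate}
\end{thm}

\begin{rmk}
Theorem 2.5 of \cite{phs} assumes $P\{\delta_1(s)\ne\delta_1(t)\}\le C|s-t|^\nu$ for some $\nu>2$. Cutting $[s,t]$ into $k$ equal pieces bounds this probability by $Ck^{1-\nu}$, so it is zero. That theorem also requires $\int\delta_1>0$ almost surely, and hence its hypotheses force $\delta_1=1$ almost everywhere. Theorem \ref{thm:main} allows curves with missing segments in both parts.
\end{rmk}

\subsection{Sharpness of the threshold and the rate}\label{sec:lower}

Our lower bound holds for each individual model that has a Gaussian component.
\begin{itemize}
\item[C7:] The $\varepsilon_{ij}$ are normal with $\sigma>0$. Moreover, $\epsilon_i=\xi_i\phi+\epsilon_i^\circ$, where $\phi\in L^2$ and $\xi_i\sim N(0,1)$ is independent of $\epsilon_i^\circ$. The pairs $(\xi_i,\epsilon_i^\circ)$ are i.i.d.\ and independent of the covariates, the sampling scheme and the measurement errors. For some $x\in\R^p$, we have $x\phi\notin\cN$ if $\tau=1$, and $\langle\cP_\Psi\Delta,x\phi\rangle_\Psi\ne0$ if $\tau<1$.
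\end{itemize}
If $\cN$ is a proper subspace, every Gaussian $\epsilon_1$ with an injective covariance operator has such a decomposition. To see this, take $w\neq0$ in the range of $\cP_\Psi$, with $w=\cP_\Psi\Delta$ if $\tau<1$. Choose $x$ with $f=x^\top\Psi w\ne0$. Let $\xi_1$ be the standardized version of $\langle\epsilon_1,f\rangle$, and let $\phi=\E(\xi_1\epsilon_1)$. Then $\langle w,x\phi\rangle_\Psi=\langle f,\phi\rangle>0$. Condition C7 also allows $\epsilon_i=\xi_i\phi$ with $\phi$ analytic, so additional smoothness does not remove the obstruction below.

\begin{thm}\label{thm:lower}
Let $\cN$ be any closed subspace, and assume C1--C4 and C7. There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\check T_n}\ P\Big(|\check T_n-T_n|\ge c\sqrt{n^{1-\tau}/m_n}\Big)\ge c .
\]
The infimum is over all measurable functions of the data and of $\delta_1,\dots,\delta_n$, including those that depend on the true distribution.
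\end{thm}

Theorems \ref{thm:main} and \ref{thm:lower} immediately give the exact threshold.

\begin{cor}\label{cor:iff}
Let $\cN$ be given by \eqref{span}. Assume C1--C4 and C7, and also C5--C6 if $\tau<1$. The following are equivalent:
\begin{enumerate}
\item[(a)] some sequence of statistics satisfies $\check T_n-T_n=o_P(1)$;
\item[(b)] $\tilde T_n-T_n=o_P(1)$;
\item[(c)] $m_n/n^{1-\tau}\to\infty$.
\end{enumerate}
\end{cor}

One could ask for less, namely a test with the local power of $T_n$. With bounded $N_i$ this is also impossible. Fix a level $\alpha_0\in(0,1)$, and let $t^\star$ be the upper $\alpha_0$-quantile of $T_0=d^2_\Psi(G,\cN)$.

\begin{thm}\label{thm:power}
Let $\cN$ be given by \eqref{span}. Assume C1--C4, normal measurement errors with $\sigma>0$, and $\sup_{n,i}N_i<\infty$. For each $\eta>0$ there are finitely many smooth directions $\Delta_k$ with the following two properties. First, $P(T_{\Delta_k}>t^\star)\ge1-\eta$ for all $k$. Second, every sequence of tests with asymptotic level at most $\alpha_0$ at $\beta_0$ satisfies
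\[
\limsup_{n\to\infty}\ \min_k\ P_{\beta_0+n^{-1/2}\Delta_k}(\text{reject})\le\alpha_0+\eta .
\]
\end{thm}

The proof uses the classical mixture method \cite{is}. Janssen \cite{janssen} describes the analogous phenomenon for goodness-of-fit tests.

\subsection{General linear operator constraints}\label{sec:general}

Constraints such as symmetry, $\beta(t)=\beta(1-t)$, or a differential relation, $\beta_1'=\beta_2$, have infinite-dimensional kernels. The space $\Lambda\cN$ may then contain every step function, which makes \eqref{stat} vanish. We therefore use finer intervals and test a growing number of constraints.

Let $\varphi_1,\varphi_2,\dots$ be an orthonormal basis of $\cN^\perp$, and let $\cN_L=\{\varphi_1,\dots,\varphi_L\}^\perp$. If the basis has fewer than $L$ elements, set $\cN_L=\cN$. Define
\[
T_n^\dagger=n\,d^2_\hP(\tilde\beta,\cN_L),\qquad K=\lfloor\sqrt{nm_n}\rfloor,\quad L=\lfloor\sqrt{m_n}\rfloor .
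\]

\begin{thm}\label{thm:general}
Let $\cN$ be any closed subspace. Assume C1--C5, and let $\beta_0$ be Lipschitz. If $m_n\to\infty$, then $T_n^\dagger-T_n=o_P(a_n^2)$.
\end{thm}

For $\tau=1$, Theorem \ref{thm:lower} shows that $m_n\to\infty$ is again necessary under C7.

\subsection{Critical values and power}\label{sec:boot}

Using $K_0$ intervals, compute
\[
e_i=A_iY_i^*-w_iU_i^\top\tilde\theta,\qquad\tilde\psi_i=J\tilde S^-U_ie_i .
\]
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ standard normal variables independent of the data. Let $\hat t$ be the upper $\alpha_0$-quantile, given the data, of $d^2_\hP(n^{-1/2}\sum_i\zeta_i\tilde\psi_i,\cN)$.

\begin{thm}\label{thm:boot}
Assume C1--C4, $m_n\to\infty$ and $P(T_0>0)>0$. Then $\hat t\to t^\star$ in probability under each sequence \eqref{local}. For $\cN$ given by \eqref{span},
\[
P\big(\one\{\tilde T_n>\hat t\}\ne\one\{T_n>t^\star\}\big)\to0 .
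\]
Hence the rejection probability tends to $\alpha_0$ under $H_0$, to $P(T_\Delta>t^\star)$ if $\tau=1$, and to $1$ if $\tau<1$. The same conclusions hold for $T_n^\dagger$ under the conditions of Theorem \ref{thm:general}.
\end{thm}

\section{Discussion}\label{sec:disc}

The test of \cite{phs} for continuously observed segments can be reproduced from noisy discrete data whenever the number of points per curve diverges. Reproducing the value of the statistic under more distant alternatives requires $m_n/n^{1-\tau}\to\infty$, and the error of our statistic has the optimal order.

The results concern the pooled statistics introduced here, and we make no new claim about the pre-smoothed statistic of \cite{phs}. We assume fourth moments of the covariates, which that paper does not state, and independent measurement errors. We use the numbers $N_i$ of scheduled measurements, but not the sets $\mathscr I_i$. As in \cite{phs}, the direction $\Delta$ is fixed. There is thus no conflict with the minimax threshold in \cite{md}, whose alternatives may oscillate faster as $n$ grows. Finite-sample performance is not studied here.

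\appendix
\section{Technical Details}

Throughout, $m=m_n$ and $a=a_n$, and $c,C$ are positive constants that may change from line to line. Put $\mu_n=n^{-1}\sum_i|U_i|^2=O_P(1)$, and note that $|S(t)|\le\mu_n$. Stochastic orders of functions refer to the $L^2$ norm. Conditional moment bounds are turned into stochastic orders by Markov's inequality.

In the lemmas, $\alpha$ is fixed and $\beta$ may be any sequence that is bounded in $L^2$. When C5 is assumed, this sequence is also bounded in $\|\cdot\|_\infty$.

\subsection{Numerical Implementation}

The functions $\tilde\beta$ and $\Lambda u$, for $u$ in a basis of $\cN$, come from $K$ weighted regressions with the common weights $1/N_i$. The minimum in \eqref{stat} is then a least-squares problem in $pr$ unknowns. The conditional law defining $\hat t$ is that of a weighted sum of independent $\chi_1^2$ variables. Its weights are the eigenvalues of the $n\times n$ matrix with entries $n^{-1}\langle\cP_\hP\tilde\psi_i,\cP_\hP\tilde\psi_j\rangle_\hP$.

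\subsection{Technical Details for Section \ref{sec:partial}}

\begin{lem}\label{lem:gram}
Let $\omega_1,\dots,\omega_n\ge0$ be independent, and independent of $U_1,\dots,U_n$. Suppose that $\E\omega_i\ge c_1>0$ and $n^{-1}\sum_i\E\omega_i^2\le C_1\nu$, where $\nu\ge1$. Then
\[
P\Big(n^{-1}\sum_i\omega_iU_iU_i^\top\not\succeq c_0I\Big)\le Ce^{-cn/\nu},
\]
where $c_0,c,C>0$ depend only on $c_1$, $C_1$ and the law of $U_1$.
\end{lem}

\begin{proof}
Replace $\omega_i$ by $\min(\omega_i,\ell\nu)$ and $U_i$ by $U_i\one\{|U_i|\le\ell\}$. This decreases the matrix. Since $\omega-\min(\omega,x)\le\omega^2/x$, the truncated weights have average mean at least $c_1-C_1/\ell$. For a large constant $\ell$, the truncated matrix therefore has mean $\succeq2c_0I$ for some $c_0>0$. The entries of its summands are bounded by $\ell^3\nu$, and their average second moment is at most $C_1\ell^4\nu$. Bernstein's inequality, applied to each entry, gives the claim.
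\end{proof}

We fix $c_0$ small enough for all applications of the lemma below. Define
\[
\chi(t)=\one\{S(t)\succeq c_0I\},\qquad R=n^{-1/2}\sum_iU_i\delta_i\epsilon_i,\qquad G_n=\chi S^{-1}R .
\]
Lemma \ref{lem:gram} with $\omega_i=\delta_i(t)$, and C1, give
\begin{equation}\label{basic}
\sup_t\E\{1-\chi(t)\}\le Ce^{-cn},\qquad
\E\big\{|R(t)|^2\mid(U_i,\delta_i)_{i\le n}\big\}\le\mu_n\gamma(t,t).
\end{equation}

\begin{lem}\label{lem:oracle}
Under C1--C2,
\[
\|\sqrt n(\hat\theta-\theta)-G_n\|+\|(1-\chi)R\|=O_P(e^{-cn}),\qquad
\|G_n-(b\Sigma)^{-1}R\|=o_P(1).
\]
\end{lem}

\begin{proof}
We have $\sqrt n(\hat\theta-\theta)=S^-R+\sqrt n(S^-S-I)\theta$. For large $n$, this equals $G_n$ where $\chi=1$. Elsewhere its norm is at most $n|R|+\sqrt n|\theta|$. By \eqref{basic}, the conditional mean squares of the first two quantities are at most
\[
Cn^2(1+\mu_n)\int_0^1\{1-\chi(t)\}\{\gamma(t,t)+|\theta(t)|^2\}\,dt,
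\]
and the integral has expectation $O(e^{-cn})$.

The conditional mean square of the last quantity is at most
\[
\mu_n\int_0^1|\chi S^{-1}-(b\Sigma)^{-1}|^2(t)\,\gamma(t,t)\,dt .
\]
The first factor of the integrand is bounded. By the law of large numbers, it tends to zero in probability at each $t$. Dominated convergence completes the proof.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:oracle}}
Since $J(b\Sigma)^{-1}R=n^{-1/2}\sum_i\psi_i$, the first assertion follows from Lemma \ref{lem:oracle} and the central limit theorem in a separable Hilbert space. The others follow from $\hP\to\Psi$ and the identity $T_n=d_\hP^2\{a\Delta+\sqrt n(\hat\beta-\beta),\cN\}$. \qed

\subsection{Technical Details for Section \ref{sec:comp}}

Assume C1--C4, and let $K\le\max(m,\sqrt{nm})$ be deterministic. Then $\log K=o(n)$, so terms of order $e^{-cn}$ remain exponentially small after multiplication by fixed powers of $n$ and $K$.

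Let $\Pi$ be the operator of averaging over the $K$ intervals. As $K\to\infty$, we have $\Pi f\to f$ uniformly over compact subsets of $L^2$. Jensen's inequality also gives
\begin{equation}\label{osc}
\E|f(s)-f(t)|^2\le \ell|s-t|\ \text{ for all }s,t\quad\Longrightarrow\quad\E\|f-\Pi f\|^2\le\ell/K .
\end{equation}
Put $g=\lambda b$, and let $\cF$ be generated by all $(U_i,\epsilon_i,\delta_i)$. For $\cF$-measurable $f$, the function $A_if$ is an average of $N_i$ conditionally independent terms. Hence
\begin{equation}\label{Ai}
\begin{gathered}
\E(A_if\mid\cF)=\Pi(\lambda\delta_if),\qquad
\E\{\|A_if-\Pi(\lambda\delta_if)\|^2\mid\cF\}\le CK\|f\|^2/N_i,\\
\E(\|A_i\varepsilon_i\|^2\mid\cF)\le K\sigma^2/N_i,\qquad
\mathrm{Var}\{w_i(t)\mid\cF\}\le CK/N_i .
\end{gathered}
\end{equation}
We compare $\tilde\theta$ with $\hat\theta$ through the intermediate estimator
\[
\bar\theta=\bar S^-\,\Pi\Big(\frac\lambda n\sum_i\delta_iU_iY_i\Big),\qquad
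\bar S=\Pi(\lambda S)=\E(\tilde S\mid\cF).
\]

On each interval, Lemma \ref{lem:gram} applies to $\bar S$ with $\nu=1$ and to $\tilde S$ with $\nu=1+K/m$. If $K\le m$, then $\nu\le2$. Otherwise $K\le n$ and $\nu\le1+\sqrt n$. In both cases $Ke^{-cn/\nu}\to0$. So, with probability tending to one,
\begin{equation}\label{good}
\bar S(t)\succeq c_0I\quad\text{and}\quad\tilde S(t)\succeq c_0I\qquad\text{for all }t .
\end{equation}
Algebraic identities below are stated on this event. Moment bounds given $\cF$ use only its first part, which is $\cF$-measurable. We write
\[
F=\sqrt nJ\hat\theta,\qquad\bar F=\sqrt nJ\bar\theta,\qquad\tilde F=\sqrt nJ\tilde\theta .
\]
The first lemma controls the error caused by discrete sampling and noise.

\begin{lem}\label{lem:sampling}
Let $D=\sqrt n(\tilde\theta-\bar\theta)$.
\begin{enumerate}
\item[(i)] $\|D\|^2=O_P(K/m)$.
\item[(ii)] Under C5, if $f_1,\dots,f_L$ are $\cF$-measurable with $\|f_l\|\le1$, where $L$ may depend on $n$, then
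\[
\sum_{l=1}^L\langle f_l,D\rangle^2=O_P\Big(\frac Lm+\frac{LK^2}{nm^2}\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
We have $D=\tilde S^{-1}M$, where
\[
M=n^{-1/2}\sum_iU_i\,A_i(Y_i^*-U_i^\top\bar\theta).
\]
The definition of $\bar\theta$ gives $\E(M\mid\cF)=0$. Given $\cF$, the function $M$ is a sum of independent terms indexed by $(i,j)$. Bounding their variances by their second moments yields
\[
\E(\|M\|^2\mid\cF)\le\frac{CK}n\sum_i\frac{|U_i|^2}{N_i}\big(\sigma^2+\|Y_i\|^2+|U_i|^2\|\bar\theta\|^2\big).
\]
Here $\|\bar\theta\|\le Cn^{-1}\sum_i|U_i|\|Y_i\|=O_P(1)$, and $\E(|U_i|^2\|Y_i\|^2+|U_i|^4)\le C$. The right side is thus $O_P(K/m)$, which proves (i).

For (ii), the identity $D=\bar S^{-1}M-\bar S^{-1}(\tilde S-\bar S)D$ gives
\begin{equation}\label{weak}
\langle f_l,D\rangle=\langle h_l,M\rangle-\langle(\tilde S-\bar S)h_l,D\rangle ,
\end{equation}
where $h_l=\bar S^{-1}f_l$ is $\cF$-measurable and $\|h_l\|\le C$. The first term equals
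\[
n^{-1/2}\sum_{i,j}N_i^{-1}\delta_i(t_{ij})\,(\Pi h_l)(t_{ij})^\top U_i\,\{Y_{ij}^*-U_i^\top\bar\theta(t_{ij})\}.
\]
It is conditionally centered. For every $l$, its conditional variance is at most
\[
\frac Cn\sum_i\frac{|U_i|^2}{N_i}\big(\sigma^2+\|Y_i\|_\infty^2+|U_i|^2\|\bar\theta\|_\infty^2\big)=O_P(1/m),
\]
where we used C5 and $\|\bar\theta\|_\infty\le Cn^{-1}\sum_i|U_i|\|Y_i\|_\infty=O_P(1)$.

For the second term, \eqref{Ai} gives
\[
\sup_t\E\{|\tilde S(t)-\bar S(t)|^2\mid\cF\}\le\frac{CK}{n^2}\sum_i\frac{|U_i|^4}{N_i}=O_P\Big(\frac K{nm}\Big).
\]
Hence $\sum_l\|(\tilde S-\bar S)h_l\|^2=O_P\{LK/(nm)\}$. The claim follows from \eqref{weak}, the Cauchy--Schwarz inequality and (i).
\end{proof}

The second lemma controls the error caused by averaging over intervals. Its part (ii) shows that this error affects the squared norm only at second order.

\begin{lem}\label{lem:bin}
Let $K\to\infty$.
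\begin{enumerate}
\item[(i)] $\|\bar F-F\|=O_P(\sqrt n\|\beta-\Pi\beta\|)+o_P(1)$.
\item[(ii)] Assume C5--C6. If the supremum norm and the $1/2$-H\"older constant of $\sqrt n\beta$ are $O(a)$, then $\|\bar F\|=O_P(a)$ and
\[
\|\bar F\|_\hP^2-\|F\|_\hP^2=O_P(a^2/K).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $H=\sqrt nJ^\top\beta+G_n$. By Lemma \ref{lem:oracle}, $F=JH+O_P(e^{-cn})$ and
\[
n^{-1/2}\sum_i\delta_iU_iY_i=SH+\sqrt n\,S\,(0,\alpha^\top)^\top+O_P(e^{-cn}).
\]
Put $\alpha_K=\Pi(g\alpha)/\Pi g$ and $\alpha^\circ=(0,(\alpha-\alpha_K)^\top)^\top$. The function $\alpha_K$ is the projection of $\alpha$ onto step functions in $L^2(g\,dt)$. Therefore $\Pi(g\alpha^\circ)=0$ and $\|\alpha^\circ\|\le C\|\alpha-\Pi\alpha\|\to0$.

The map $f\mapsto\bar S^{-1}\Pi(\lambda Sf)$ fixes step functions, and $J$ annihilates $(0,\alpha_K^\top)^\top$. It follows that
\begin{equation}\label{decomp}
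\bar F=J(\Pi H+D_1+D_2)+O_P(e^{-cn}),
\end{equation}
where
\[
D_1=\bar S^{-1}\Pi\{\lambda S(H-\Pi H)\},\qquad
D_2=\bar S^{-1}n^{-1/2}\sum_iU_iU_i^\top\Pi(\lambda\delta_i\alpha^\circ).
\]
The summands in $D_2$ are i.i.d.\ with mean $\Sigma\,\Pi(g\alpha^\circ)=0$. Consequently,
\begin{equation}\label{D12}
\|D_1\|\le C\mu_n\|H-\Pi H\|,\qquad
\|D_2\|^2=O_P\big(\E\|\Pi(\lambda\delta_1\alpha^\circ)\|^2\big).
\end{equation}

(i) The sequence $G_n$ is tight in $L^2$ by Lemma \ref{lem:oracle}, so $\|G_n-\Pi G_n\|=o_P(1)$. Thus $\|H-\Pi H\|\le\sqrt n\|\beta-\Pi\beta\|+o_P(1)$. Also $\|D_2\|=O_P(\|\alpha^\circ\|)=o_P(1)$. Now apply \eqref{decomp} and \eqref{D12}.

(ii) Under C6, $b$ is Lipschitz, $g$ is H\"older of order $1/2$, and $\gamma(t,t)$ is bounded. Put $\Xi=\lambda(S-b\Sigma)$, which is an average of $n$ centered i.i.d.\ terms. Then \eqref{osc} gives
\begin{equation}\label{osc2}
\begin{gathered}
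\E\|R-\Pi R\|^2+\E\|S-\Pi S\|^2+\E\|\delta_1/b-\Pi(\delta_1/b)\|^2\le C/K,\\
\E\|\Xi-\Pi\Xi\|^2\le C/(nK).
\end{gathered}
\end{equation}

We first bound $H$. On \eqref{good} we have $\Pi S\succeq cI$, because $\bar S\preceq\|\lambda\|_\infty\Pi S$. Hence, pointwise,
\[
|G_n-(\Pi S)^{-1}\Pi R|\le C\big\{|S-\Pi S||R|+(1-\chi)|R|+|R-\Pi R|\big\}.
\]
By \eqref{basic}, \eqref{osc2} and Lemma \ref{lem:oracle}, the right side has $L^2$ norm $O_P(K^{-1/2})$. Since $(\Pi S)^{-1}\Pi R$ is a step function, $\|G_n-\Pi G_n\|=O_P(K^{-1/2})$. Moreover,
\[
\|G_n\|_\infty\le Cn^{-1/2}\sum_i|U_i|\|\epsilon_i\|_\infty=O_P(\sqrt n).
\]
As $1\le a\le\sqrt n$, we obtain
\begin{equation}\label{H}
\|H\|=O_P(a),\qquad\|H\|_\infty=O_P(\sqrt n),\qquad\|H-\Pi H\|=O_P(aK^{-1/2}).
\end{equation}

Next, $\Pi(g\alpha^\circ)=0$ implies
\[
\Pi(\lambda\delta_1\alpha^\circ)=\Pi\big[g\alpha^\circ\{\delta_1/b-\Pi(\delta_1/b)\}\big].
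\]
Since $\|\alpha^\circ\|_\infty\le CK^{-1/2}$, \eqref{D12} and \eqref{osc2} give $\|D_2\|=O_P(1/K)$. By \eqref{D12} and \eqref{H}, $\|D_1\|=O_P(aK^{-1/2})$. Thus $\|\bar F\|=O_P(a)$. Expanding the square in \eqref{decomp}, and applying Pythagoras' theorem to $JH$, we get
\begin{equation}\label{cross}
\|\bar F\|_\hP^2-\|F\|_\hP^2=2\langle J\Pi H,JD_1\rangle_\hP+O_P(a^2/K).
\end{equation}

It remains to bound the inner product. The step function $h=\bar S^{-1}J^\top\hP J\Pi H$ satisfies $\|h\|=O_P(a)$ and $\|h\|_\infty=O_P(\sqrt n)$. Since $H-\Pi H$ is orthogonal to step functions,
\[
\langle J\Pi H,JD_1\rangle_\hP=\langle h,(\lambda S-\bar S)(H-\Pi H)\rangle .
\]
Now $\lambda S-\bar S=(g-\Pi g)\Sigma+(\Xi-\Pi\Xi)$. By \eqref{osc2} and \eqref{H}, the absolute value of the inner product is at most
\[
C\big\{\|h\|\,\|g-\Pi g\|_\infty+\|h\|_\infty\|\Xi-\Pi\Xi\|\big\}\,\|H-\Pi H\|=O_P(a^2/K).
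\]
Together with \eqref{cross}, this proves (ii).
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}

Adding $u\in\cN$ to $\beta$ adds $\Lambda u$ to $\tilde\beta$ and leaves every $\tilde T_n(K)$ unchanged. By Lemma \ref{lem:oracle},
\[
\sqrt{T_n}=d_\hP(\sqrt n\beta+JG_n,\cN)+O_P(e^{-cn}),
\]
so a bounded shift in $\cN$ changes $T_n$ by an exponentially small amount. We may therefore assume that $\beta_0=0$ and $\Delta\perp\cN$. This reduction preserves C5--C6. By \eqref{span}, we then also have $\langle\Delta,u\rangle_\hP=0$ for all $u\in\cN$.

\emph{Step 1: equivalence for deterministic $K$.} Suppose that
\begin{equation}\label{Kcond}
K\to\infty,\qquad K\le m,\qquad K=o(a^2m).
\end{equation}
Lemmas \ref{lem:sampling}(i) and \ref{lem:bin}(i) give
\[
\|\tilde F-F\|=O_P\big(\sqrt{K/m}+a\|\Delta-\Pi\Delta\|\big)+o_P(1)=o_P(a).
\]
For fixed $u\in\cN$, apply the same lemmas and Lemma \ref{lem:oracle} to the noiseless model $Y_i=X_i^\top u$. They give $\|\Lambda u-u\|=o_P(1)$. Since $\cN$ has finite dimension, this holds uniformly over its unit ball.

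As $\|F/a\|=O_P(1)$, the minimizers over $u\in\cN$ of $\|\tilde F/a-\Lambda u\|_\hP$ and of $\|F/a-u\|_\hP$ are $O_P(1)$. The two minima therefore differ by $o_P(1)$, and
\begin{equation}\label{step1}
\tilde T_n(K)-T_n=o_P(a^2).
\end{equation}

\emph{Step 2: the rate for deterministic $K$.} Assume C5--C6, and suppose that
\[
\rho_n:=\frac a{\sqrt m}+\frac Km+\frac{a^2}K\to0 .
\]
We have
\[
\|\tilde F\|_\hP^2-\|\bar F\|_\hP^2=2\langle J^\top\hP\bar F,D\rangle+\|JD\|^2_\hP .
\]
The function $J^\top\hP\bar F$ is $\cF$-measurable and has norm $O_P(a)$. Apply Lemma \ref{lem:sampling} with $L=1$ to its normalized version. The display is then
\[
O_P\Big(\frac a{\sqrt m}+\frac{aK}{m\sqrt n}+\frac Km\Big)=O_P(\rho_n),
\]
because $a\le\sqrt n$. With Lemma \ref{lem:bin}(ii), this yields $\|\tilde F\|_\hP^2-\|F\|_\hP^2=O_P(\rho_n)$.

For $u\in\cN$, put $\tilde Q(u)=\|\tilde F-\Lambda u\|^2_\hP$ and $Q(u)=\|F-u\|^2_\hP$. Fix $u$ and repeat the preceding argument in the model with $\sqrt n\beta=a\Delta-u$. This replaces $\tilde F$ by $\tilde F-\Lambda u$, and $F$ by $F-u+O_P(e^{-cn})$. Hence
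\[
\tilde Q(u)-Q(u)=O_P(\rho_n)\qquad\text{for each fixed }u\in\cN .
\]
Both functions are quadratic polynomials in the coordinates $z\in\R^{pr}$ of $u$. The coefficients of such a polynomial are fixed linear combinations of its values at finitely many points. So the coefficients of $\tilde Q$ and $Q$ differ by $O_P(\rho_n)$.

Write $Q=Q(0)-2y^\top z+z^\top\Gamma z$. The matrix $\Gamma=\hP\otimes I_r$ has a positive definite limit. Also $y=O_P(1)$, because $F=a\Delta+O_P(1)$ and $\Delta$ is orthogonal to $\cN$. The minimum of $Q$ is $Q(0)-y^\top\Gamma^{-1}y$, and the same formula applies to $\tilde Q$. Since $\rho_n\to0$, we conclude that
\begin{equation}\label{step2}
\tilde T_n(K)-T_n=O_P(\rho_n).
\end{equation}

\emph{Step 3: the data-driven choice.} The sequence $K_0$ satisfies \eqref{Kcond}. By \eqref{step1} and Theorem \ref{thm:oracle}, both $\{1+\tilde T_n(K_0)\}/a^2$ and its reciprocal are $O_P(1)$. Put $K^*=\lfloor\min(m,a\sqrt m)\rfloor_2$. Then the integer $\log_2(\hat K/K^*)$ is $O_P(1)$. With probability arbitrarily close to one, $\hat K$ therefore equals one of the finitely many deterministic values
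\[
K^{(j)}=\min(2^jK^*,\lfloor m\rfloor_2),\qquad|j|\le j_0 ,
\]
where $j_0$ is a sufficiently large constant.

Each $K^{(j)}$ satisfies \eqref{Kcond}, so \eqref{step1} and a union bound prove (i). If $a^2/m\to0$, then $K^{(j)}\asymp a\sqrt m$ and $\rho_n\asymp a/\sqrt m$. In the same way, \eqref{step2} proves (ii). \qed

\subsection{Technical Details for Section \ref{sec:lower}}

\subsubsection*{Proof of Theorem \ref{thm:lower}}

We use two facts about a polynomial $f(\zeta)=f_0+v^\top\zeta+\zeta^\top B\zeta$ in a standard normal vector, with $B$ symmetric. First,
\begin{equation}\label{grad}
\E f^2\ge\mathrm{Var}f=|v|^2+2|B|^2\ge\tfrac12\E|\nabla f|^2 .
\end{equation}
Second, Gaussian hypercontractivity gives $\E f^4\le81(\E f^2)^2$ \cite[Chapter 5]{janson}. By the Paley--Zygmund inequality,
\begin{equation}\label{pz}
P\big(f^2\ge\tfrac12\E f^2\big)\ge1/324 .
\end{equation}

If the theorem fails, there are statistics with $\check T_n-T_n=o_P(a/\sqrt m)$ along a subsequence. We work along this subsequence. Let $\cG$ be generated by all $U_i$, $\delta_i$, $\epsilon_i^\circ$, $t_{ij}$ and $Y^*_{ij}$, including the unrecorded measurements. Given $\cG$, the $\xi_i$ are independent and normal with variances
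\[
s_i^2=\Big\{1+\sigma^{-2}\sum_{j=1}^{N_i}\phi(t_{ij})^2\Big\}^{-1}.
\]
The variable $\check T_n$ is $\cG$-measurable. The variable $T_n=\|\cP_\hP F\|_\hP^2$ is a quadratic polynomial in $\xi_1,\dots,\xi_n$ with $\cG$-measurable coefficients, and
\[
\frac{\partial T_n}{\partial\xi_i}=\frac{2a}{\sqrt n}\,\eta_i,\qquad
\eta_i=\big\langle\cP_\hP F/a,\ JS^-U_i\delta_i\phi\big\rangle_\hP .
\]

Applied conditionally, \eqref{pz} shows that $\E\{(T_n-\check T_n)^2\mid\cG\}=o_P(a^2/m)$. By \eqref{grad}, this conditional expectation is at least $2a^2\,\E(n^{-1}\sum_is_i^2\eta_i^2\mid\cG)$. Consequently,
\begin{equation}\label{contra}
\sum_i\pi_i\Upsilon_i=o_P(1),\qquad\text{where }\ \pi_i=\frac m{nN_i},\quad\Upsilon_i=N_is_i^2\eta_i^2 .
\end{equation}
Note that $\sum_i\pi_i=1$. We show that \eqref{contra} is impossible.

The $\eta_i$ are identically distributed, since they do not involve the $N_i$. To find their limit law, we use three observations.
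\begin{itemize}
\item By \eqref{basic} and $|S^-|\le Cn$, the function $\E|S(t)^--\{b(t)\Sigma\}^{-1}|^2$ is uniformly bounded and tends to zero at each $t$. Hence $JS^-U_1\delta_1\phi\to h:=J\Sigma^{-1}U_1\delta_1\phi/b$ in $L^2$, in probability.
\item If $P_0$ is the ordinary orthogonal projection onto $\cN$, then $\cP_A=I-(P_0A|_{\cN})^{-1}P_0A$. Hence $\cP_\hP\to\cP_\Psi$ in operator norm.
\item By Theorem \ref{thm:oracle}, $(F-\sqrt n\beta_0)/a=\Delta+a^{-1}n^{-1/2}\sum_{i\ge2}\psi_i+o_P(1)$.
\end{itemize}
It follows that
\[
\eta_1\stackrel d\to\eta_\infty=\langle\cP_\Psi F_\infty,h\rangle_\Psi .
\]
Here $F_\infty$ is independent of $(U_1,\delta_1)$. It equals $\Delta+G$ if $\tau=1$, and $\Delta$ if $\tau<1$.

Let $x$ be as in C7. Since $\E(h\,X_1^\top x)=x\phi$,
\begin{equation}\label{nondeg}
\E(\eta_\infty X_1^\top x\mid F_\infty)=\langle F_\infty,w\rangle_\Psi,\qquad w=\cP_\Psi(x\phi).
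\end{equation}
For $\tau<1$, this is nonzero by C7. For $\tau=1$, it is normal with the same variance as $\langle\psi_1,w\rangle_\Psi$. That variance is positive, because
\[
\E\big\{\langle\psi_1,w\rangle_\Psi\,\xi_1X_1^\top x\big\}=\langle x\phi,w\rangle_\Psi=\|w\|_\Psi^2>0 .
\]
In both cases \eqref{nondeg} shows that $P(\eta_\infty\ne0)>0$.

Finally, $\E\{1/(N_is_i^2)\}\le1+\sigma^{-2}\|\lambda\|_\infty\|\phi\|^2$ for all $i$ and $n$. By Markov's inequality and the preceding paragraph, there is $c>0$ such that $P(\Upsilon_i\ge c)\ge c$ for all $i$ and all large $n$. By concavity,
\[
\E\min\Big(\sum_i\pi_i\Upsilon_i,\ c\Big)\ge\sum_i\pi_i\,\E\min(\Upsilon_i,c)\ge c^2 .
\]
This contradicts \eqref{contra}. \qed

\subsubsection*{Proof of Theorem \ref{thm:power}}

Choose $x\in\R^p$ with $x^\top\Psi x>t^\star$. Put $f_k(t)=\sqrt2\cos(k\pi t)$ and $\Delta_k=xf_k$. The $f_k$ tend weakly to zero and $\cN$ has finite dimension. Hence $T_{\Delta_k}\to x^\top\Psi x+T_0>t^\star$ almost surely. For all large $L$, the directions with $L<k\le2L$ therefore have the first property.

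Condition on all $U_i$, $\epsilon_i$, $\delta_i$ and $t_{ij}$, whose law does not depend on $\beta$. The full array $(Y_{ij}^*)$ is then normal with covariance $\sigma^2I$. The chi-square divergence of the uniform mixture of the $L$ alternatives from the law under $\beta_0$ equals
\[
\frac1{L^2}\sum_{k,l}(e^{\Gamma_{kl}}-1),\qquad
\Gamma_{kl}=\frac1{n\sigma^2}\sum_i(X_i^\top x)^2\sum_{j=1}^{N_i}f_k(t_{ij})f_l(t_{ij}).
\]
Since the $N_i$ are bounded, $\mathrm{Var}\,\Gamma_{kl}=O(1/n)$ and $|\E\Gamma_{kl}|\le C|\langle\lambda f_k,f_l\rangle|\le C'$. Bessel's inequality gives $\sum_{L<l\le2L}|\langle\lambda f_k,f_l\rangle|\le C\sqrt L$. The divergence is thus at most $CL^{-1/2}+o_P(1)$, with $C$ independent of $L$.

Total variation is bounded by one and by the square root of this divergence. The average power of any test over the $L$ alternatives therefore exceeds its rejection probability at $\beta_0$ by at most $CL^{-1/4}+o(1)$. Taking $L$ large completes the proof. \qed

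\subsection{Technical Details for Sections \ref{sec:general} and \ref{sec:boot}}

\subsubsection*{Proof of Theorem \ref{thm:general}}

Since $K^2\le nm$, Lemma \ref{lem:sampling}(ii) with $f_l=J^\top\varphi_l$ gives
\[
d_\hP^2(\tilde F-\bar F,\cN_L)\le|\hP|\sum_{l\le L}\langle\varphi_l,\tilde F-\bar F\rangle^2=O_P(L/m)=o_P(1).
\]
As $\beta_0$ is Lipschitz,
\[
\sqrt n\|\beta-\Pi\beta\|\le C\sqrt n/K+a\|\Delta-\Pi\Delta\|=o(a).
\]
Lemma \ref{lem:bin}(i) then gives $\|\bar F-F\|=o_P(a)$. Put $F^\circ=(F-\sqrt n\beta_0)/a$. Distance to a subspace is a seminorm, and $\beta_0\in\cN\subset\cN_L$. Using also $\hP\to\Psi$, we obtain
\[
\sqrt{T_n^\dagger}\big/a=d_\Psi(F^\circ,\cN_L)+o_P(1),\qquad
\sqrt{T_n}\big/a=d_\Psi(F^\circ,\cN)+o_P(1).
\]
The closed subspaces $\cN_L$ decrease to $\cN$. Hence $d_\Psi(\cdot,\cN_L)\to d_\Psi(\cdot,\cN)$ pointwise. These functions have a common Lipschitz constant, so the convergence is uniform on compact sets. The sequence $F^\circ$ is tight by Theorem \ref{thm:oracle}, and the result follows. \qed

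\subsubsection*{Proof of Theorem \ref{thm:boot}}

Here $K=K_0\to\infty$ and $K^2\le m$. Under \eqref{local}, $\|\theta-\Pi\theta\|\to0$. The identity
\[
\bar\theta-\Pi\theta=\bar S^{-1}\Pi\{\lambda S(\theta-\Pi\theta)+n^{-1/2}\lambda R\}
\]
and Lemma \ref{lem:sampling}(i) give $\|\tilde\theta-\Pi\theta\|=o_P(1)$. Write
\[
e_i-\lambda\delta_i\epsilon_i=\{A_i(\epsilon_i+\varepsilon_i)-\lambda\delta_i\epsilon_i\}+U_i^\top A_i(\theta-\Pi\theta)+w_iU_i^\top(\Pi\theta-\tilde\theta).
\]
By \eqref{Ai}, and since $\|f\|_\infty^2\le K\|f\|^2$ for step functions,
\begin{align*}
\E\|A_i(\epsilon_i+\varepsilon_i)-\lambda\delta_i\epsilon_i\|^2&\le CK/N_i+\E\|(I-\Pi)(\lambda\delta_1\epsilon_1)\|^2,\\
\E\|A_i(\theta-\Pi\theta)\|^2&\le C(1+K/N_i)\|\theta-\Pi\theta\|^2,\\
\E\|w_i\|_\infty^2&\le C(1+K^2/N_i).
\end{align*}
The three random norms are independent of $U_i$. The last expectation in the first line tends to zero by dominated convergence. Averaging over $i$ therefore gives
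\begin{equation}\label{resid}
n^{-1}\sum_i|U_i|^2\|e_i-\lambda\delta_i\epsilon_i\|^2=o_P(1).
\end{equation}

Next,
\[
\tilde\psi_i-\psi_i=J\tilde S^{-1}U_i(e_i-\lambda\delta_i\epsilon_i)+J\{\tilde S^{-1}-(g\Sigma)^{-1}\}U_i\lambda\delta_i\epsilon_i .
\]
The first term is controlled by \eqref{resid}. For the second, note that $\E\|\tilde S-(\Pi g)\Sigma\|^2\le C(1+K/m)/n$ and $\Pi g\to g$ in $L^2$. On \eqref{good}, the function $|\tilde S^{-1}-(g\Sigma)^{-1}|$ is thus bounded and has $L^2$ norm $o_P(1)$. Truncating the integrable function $\gamma(t,t)$ at a large level shows that
\[
\int_0^1|\tilde S^{-1}-(g\Sigma)^{-1}|^2(t)\,\gamma(t,t)\,dt=o_P(1).
\]
Given all $U_i$, $\delta_i$ and $t_{ij}$, the average squared norm of the second term has mean at most $C\mu_n$ times this integral. Hence $n^{-1}\sum_i\|\tilde\psi_i-\psi_i\|^2=o_P(1)$.

By the Cauchy--Schwarz inequality and the law of large numbers for trace-class operators, $n^{-1}\sum_i\tilde\psi_i\otimes\tilde\psi_i$ converges in trace norm, in probability, to the covariance operator of $G$. Centered Gaussian laws on a separable Hilbert space converge weakly when their covariance operators converge in trace norm. So the conditional law defining $\hat t$ converges weakly, in probability, to the law of $T_0$.

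The variable $T_0$ is a nonzero sum of independent $\chi^2_1$ variables with nonnegative summable weights. Its distribution function is continuous and strictly increasing on $(0,\infty)$, and therefore $\hat t\to t^\star$ in probability.

If $\tau=1$, the law of $T_\Delta$ has no atoms. This follows by conditioning on all but one nondegenerate principal component of $\cP_\Psi G$. The agreement of the decisions then follows from Theorems \ref{thm:oracle} and \ref{thm:main}(i). If $\tau<1$, the same theorems show that both statistics diverge in probability. For $T_n^\dagger$, use Theorem \ref{thm:general} in place of Theorem \ref{thm:main}(i). \qed

\end{document}
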